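# Worst-Case Value-at-Risk under General Moment Information: a Necessary and Sufficient Condition for Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

When only the mean and covariance matrix of the returns are known, the worst-case Value-at-Risk (VaR) is a convex function of the portfolio. We determine which other kinds of moment information have this property. We consider two or more assets with a known mean, a closed support, and finitely many continuous moment conditions that control at least one superlinear function. A *double well* is an admissible superlinear combination of the moment functions whose minimizers form a disconnected subset of a line. If there is no double well, the worst-case VaR is the maximal loss over an explicit convex set, at every risk level and for all nondegenerate moment values. If there is one, then at every risk level convexity fails on a relatively open set of moment values. In particular, with a known covariance matrix, the only supports that preserve convexity for all such values are the whole space and half-spaces. The criterion also yields exact semidefinite programs for some nonconvex moment conditions. For semialgebraic information on blocks of assets, combined with a second-moment bound, we prove that either convexity holds for every number of blocks, or portfolio optimization is NP-hard, even if the risk level is relaxed by a constant factor.

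## Notation

The Euclidean norm is $\|\cdot\|$. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite, and $\langle A,B\rangle=\operatorname{Tr}(AB)$. The dual of a cone $\mathcal K$ is $\mathcal K^*$, and $\delta_p$ is the unit mass at $p$. A function $f$ on $\Omega\subseteq\mathbf R^n$ is *superlinear* if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$ in $\Omega$. This holds vacuously when $\Omega$ is bounded.

## 1 Introduction

Let $x\in\mathbf R^n$ be a random vector of returns, so that a portfolio $w$ loses $-w^Tx$. If the distribution of $x$ is only known to lie in a set $\mathcal P$, the worst-case VaR at level $\epsilon\in(0,1)$ is

$$V_\epsilon(w)=\inf\Big\{\gamma:\ \sup_{P\in\mathcal P}P\{-w^Tx\ge\gamma\}\le\epsilon\Big\}.$$

The inequality $V_\epsilon(w)\le\gamma$ is a distributionally robust chance constraint. It can be written as a convex program in $(w,\gamma)$ only if $V_\epsilon$ is convex.

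### 1.1 Some classical convex cases

The VaR of a single distribution is generally not convex [1]. El Ghaoui, Oustry and Oks [10] showed that taking the worst case can restore convexity. For a given mean $\hat x$ and covariance matrix $\Gamma\succ0$,

$$V_\epsilon(w)=\max\Big\{-w^Tz:\ (z-\hat x)^T\Gamma^{-1}(z-\hat x)\le\frac{1-\epsilon}{\epsilon}\Big\}.\tag{1}$$

They read this as a certainty equivalent principle, by which a probabilistic problem becomes a deterministic game. The same quantity is the worst-case conditional VaR, or CVaR [20]. Convexity also holds when the support is convex and the information consists of upper bounds on expectations of convex functions [11, 19]. The covariance bound of [8] is of this type.

### 1.2 The problem of richer information

An investor usually knows more than two moments. Prices are nonnegative, some returns are bounded, and the kurtosis can be estimated. For hypercube and ellipsoidal supports, [10] gives semidefinite upper bounds only. Bertsimas and Popescu [6] proved that computing tight probability bounds is NP-hard for several such models.

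Hardness of evaluation does not decide whether $V_\epsilon$ is convex. Nor does a gap between VaR and CVaR, as the Gaussian case shows. We therefore ask: *for which kinds of moment information is the worst-case VaR convex?*

### 1.3 The model

The support $\Omega\subseteq\mathbf R^n$ is closed and not contained in a hyperplane. We fix a continuous map $\phi:\Omega\to\mathbf R^N$ and a closed convex cone $\mathcal K\subseteq\mathbf R^N$, and call $(\Omega,\phi,\mathcal K)$ a *model*. Given *data* $\mu=(\hat x,m)$, the set $\mathcal P$ consists of the distributions on $\Omega$ under which $x$ and $\phi$ are integrable and

$$\mathbf E\,x=\hat x,\qquad m-\mathbf E\,\phi(x)\in\mathcal K .$$

The choice $\mathcal K=\{0\}$ prescribes the moments exactly. Orthants and semidefinite cones prescribe upper bounds, and products of cones combine the two.

Let $\mathcal M$ be the convex set of data for which $\mathcal P$ is nonempty. Data are *regular* if they lie in the relative interior of $\mathcal M$. A *test function* is a function on $\Omega$ of the form

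$$f(x)=\alpha+v^Tx+\lambda^T\phi(x),\qquad\lambda\in\mathcal K^*.$$

Every $P\in\mathcal P$ satisfies $\mathbf E_Pf\le\langle f,\mu\rangle:=\alpha+v^T\hat x+\lambda^Tm$. We assume throughout that some test function is superlinear. A bound on the variances, or a bounded support, is enough.

### 1.4 Main results and paper outline

Our main result is that, for $n\ge2$, the worst-case VaR is convex for all regular data if and only if no test function is a double well. The answer does not depend on $\epsilon$. Moreover, whenever a model is convex in this sense, the certainty equivalent principle holds for it.

The closest earlier work is of two kinds. Sufficient conditions for convexity are given in [11, 12, 19], and [12] shows, for joint chance constraints, that relaxing its hypotheses admits hard instances. Pesenti, Wang and Wang [16] relate the equality of worst-case distortion risk measures and their convex counterparts to closedness under concentration; see [14] for Wasserstein balls. To our knowledge, no necessary and sufficient condition for convexity in the portfolio was known for general moment models.

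Section 2 states the criterion. Section 3 applies it to models with covariance information. Section 4 gives new convex cases and a complexity dichotomy, and section 5 a numerical example. Proofs are in Appendix B.

## 2 Worst-case VaR with General Moment Information

### 2.1 The tail uncertainty set

The CVaR of a portfolio under $P$ is its largest expected loss under $P_1$, over all decompositions $P=\epsilon P_1+(1-\epsilon)P_2$ into probability distributions. Let $C_\epsilon(w)$ be its supremum over $\mathcal P$. For regular data,

$$C_\epsilon(w)=\sup\big\{-w^Tz:\ (z,m_1),(z',m_2)\in\operatorname{cl}\mathcal M,\ \ \epsilon(z,m_1)+(1-\epsilon)(z',m_2)=\mu\big\}.\tag{2}$$

With $\mathcal M$ in place of its closure, this restates the definition. The closure does not change the value, because moving both points slightly toward $\mu$ puts them in $\mathcal M$ and preserves the equation.

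Thus $C_\epsilon$ is the maximal loss over a convex set of returns. It is convex, and $V_\epsilon\le C_\epsilon$.

### 2.2 The criterion

A *double well* is a superlinear test function whose set of minimizers over $\Omega$ is contained in a line and is not convex. The simplest example has exactly two minimizers.

**Theorem 1** *Consider a model as in section 1.3, with $n\ge2$. The following propositions are equivalent.*

1. *There is a level $\epsilon\in(0,1)$ at which $V_\epsilon$ is convex on $\mathbf R^n$ for all regular data.*
2. *At every level and for all regular data, $V_\epsilon=C_\epsilon$, and so $V_\epsilon$ is given by (2).*
3. *No test function is a double well.*

*If these propositions fail, then at every level $V_\epsilon$ is nonconvex for a nonempty relatively open set of regular data.*

We call a model *convex* if it satisfies these propositions.

For the mean and covariance on $\mathbf R^n$, the superlinear test functions are strictly convex quadratics. Each has a single minimizer, and (2) reduces to (1).

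Convexity of the test functions is not necessary, however. If only the mean is known and $\Omega$ is compact, proposition 3 says that every exposed edge of the convex hull of $\Omega$ lies in $\Omega$. A sphere qualifies.

The main content of the theorem is that proposition 1 implies the other two. The level may be arbitrarily small, and no smoothness is assumed. The restriction $n\ge2$ is needed: for one asset, proposition 1 always holds with $\epsilon<1/2$.

In a convex model, convexity persists when the data range over a set of regular values, since a supremum of convex functions is convex.

## 3 Models with Covariance Information

### 3.1 Bounded covariance

When the information includes a covariance bound, the classical sufficient condition becomes necessary.

**Theorem 2** *Let $n\ge2$, and suppose that every convex quadratic is a test function. The model is convex if and only if $\Omega$ is convex and every superlinear test function is convex on $\Omega$.*

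### 3.2 Known covariance

With a known covariance matrix, concave quadratics are test functions too. This leaves little room for further information.

**Theorem 3** *Let $n\ge2$, and suppose that the mean and covariance matrix are prescribed exactly.*

1. *If the only other information is the support $\Omega$, the model is convex if and only if $\Omega$ is $\mathbf R^n$ or a closed half-space.*
2. *If $\Omega=\mathbf R^n$ and we add an upper bound on $\mathbf E\,\psi(x)$, where $\psi$ is continuous and $\psi(x)/\|x\|^2\to\infty$, the model is not convex.*

The first part covers the hypercube and the ellipsoid of [10], as well as the limited liability constraints $x_i\ge-1$. For these supports, no convex upper bound can be exact for all regular data, whatever its size or computational cost. The second part covers a bound on $\mathbf E\|x\|^4$. Such a bound preserves convexity when the covariance is only bounded above, and destroys it when the covariance is known.

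## 4 Extensions and Variations

### 4.1 Nonconvex information with a convex VaR

Suppose that the support is an ellipsoid, normalized to be the unit ball, and that only some second moments are known.

**Theorem 4** *Let $n\ge2$ and let $\Omega$ be the unit ball. Suppose that the mean and the values $\mathbf E\,x^TA_ix=m_i$, $i=1,\dots,N$, are prescribed, with $A_i$ symmetric. The model is convex if and only if no matrix in the span of the $A_i$ has a smallest eigenvalue that is both negative and simple. In that case, for regular data, $V_\epsilon(w)$ is the value of the semidefinite program*

$$\begin{array}{ll}\text{maximize}&-w^Tz\\ \text{subject to}&\epsilon z+(1-\epsilon)z'=\hat x,\quad\langle A_i,\epsilon S+(1-\epsilon)S'\rangle=m_i,\ \ i=1,\dots,N,\\ &S\succeq zz^T,\quad S'\succeq z'z'^T,\quad\operatorname{Tr}S\le1,\quad\operatorname{Tr}S'\le1.\end{array}$$

For example, let $x=(x^1,\dots,x^T)$ collect the returns of $T$ periods. Suppose that we know the means and the pooled second-moment matrix $\sum_t\mathbf E\,x^t(x^t)^T$. The span consists of the matrices $I_T\otimes B$, whose eigenvalues have multiplicity at least $T$. The semidefinite program is therefore exact for $T\ge2$, although the model is nonconvex for $T=1$. Multiplicity plays a similar role in quadratic matrix programming [3].

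Exact fourth moments can also be harmless. Suppose that we know the mean, $\mathbf E\|x\|^2$ and $\mathbf E\|x\|^4$ on $\mathbf R^n$, with $n\ge2$. A superlinear test function has the form $a\|x\|^4+b\|x\|^2+v^Tx+\alpha$ with $a\ge0$. If $v=0$, its minimizers form a point or a sphere. If $v\ne0$, they lie on the ray spanned by $-v$. There the function is strictly convex in $s=\|x\|^2$, being $as^2+bs-\|v\|\sqrt s+\alpha$. So there is no double well, and the model is convex.

### 4.2 A complexity dichotomy

Fix a *block* $(\Omega,\phi,\mathcal K)$ on $\mathbf R^{n_0}$, $n_0\ge1$, that is semialgebraic over the rationals. The *$J$-block model* describes $x=(x^1,\dots,x^J)\in\Omega^J$ by its mean and the conditions

$$m_j-\mathbf E\,\phi(x^j)\in\mathcal K,\quad j=1,\dots,J,\qquad\mathbf E\,xx^T\preceq S .$$

**Theorem 5** *If no $J$-block model has a double well, then $V_\epsilon$ is given by (2) for every $J$, every level and all regular data.*

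*Otherwise, the following problem is NP-hard for all fixed rationals $\epsilon\in(0,1)$ and $L\ge1$. Given $J$, regular data, a polytope $\mathcal W$ and numbers $\gamma_1<\gamma_2$, distinguish between*

$$\inf_{w\in\mathcal W}V_{\epsilon/L}(w)\le\gamma_1\qquad\text{and}\qquad\inf_{w\in\mathcal W}V_\epsilon(w)\ge\gamma_2 .$$

*The input numbers belong to a real algebraic number field that depends only on the block.*

Suppose, for instance, that $\mathcal K=\mathbf R^N_+$ and that each $\phi_i$ is bounded below. Applying Theorem 2 to $\phi_i(x^1)+\delta\|x\|^2$ and letting $\delta\to0$, we see that the first case occurs exactly when $\Omega$ and all $\phi_i$ are convex. Jensen's inequality then gives $\mathcal M$ explicitly, and (2) is a convex program in two return vectors. Adding any single nonconvex function of this kind makes the problem NP-hard.

## 5 Numerical Example

Consider two bonds whose losses $\xi_i=-x_i$ lie in $[0,1]$, and take $\epsilon=5\%$. We prescribe this support, together with the mean and covariance matrix of the following distribution:

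- probability $0.03$ at each of $(1,0)$ and $(0,1)$;
- probability $0.006$ spread uniformly over the square;
- the remaining probability at $(0,0)$.

The uniform component makes the data regular. We have $\mathbf E\,\xi_i=0.033$ and $\mathbf E\,\xi_i(1-\xi_i)=0.001$.

For $\gamma\in(0,1)$, the concave function $\xi+\xi(1-\xi)/\gamma$ is nonnegative on $[0,1]$ and at least one on $[\gamma,1]$. Hence $P\{\xi_i\ge\gamma\}\le0.033+0.001/\gamma$ for all $P\in\mathcal P$. Each bond alone thus has a worst-case VaR of at most $1/17<5.9\%$.

Under the distribution above, the equally weighted portfolio loses at least $50\%$ with probability at least $0.06$. Its worst-case VaR is therefore at least $50\%$. Any convex upper bound on $V_\epsilon$ must overstate the risk of one of the two bonds by a factor of more than eight. This is a version, with moment ambiguity, of the familiar defaultable bond example [1].

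## 6 Concluding Remarks

Within the models of section 1.3, with two or more assets, convexity of the worst-case VaR is equivalent to the certainty equivalent principle. Both can be decided by inspecting the minimizers of the test functions, without solving a moment problem.

The criterion classifies models, not individual data sets. A model with a double well may still give a convex VaR for particular data, or on a restricted set of portfolios. Convexity also does not by itself imply tractability, which requires a workable description of $\operatorname{cl}\mathcal M$. Finally, we have not treated shape constraints such as unimodality, or independence assumptions.

## A Duality, Envelopes and Penalties

We use standard convex analysis [17] and three elementary facts.

**Duality** [13]. *For a closed half-space $H$ and regular data $\mu$, there is a test function $f\ge\mathbf 1_H$ on $\Omega$ with $\langle f,\mu\rangle=\sup_{\mathcal P}P(H)$.*

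The worst-case probability is a bounded concave function on $\mathcal M$. At a regular point it is therefore continuous and has an affine majorant that touches it. Evaluating this majorant at $(x,\phi(x)+k)$, for $x\in\Omega$ and $k\in\mathcal K$, shows that its coefficients define the required test function.

**Envelopes.** *Let $f$ be continuous and superlinear on $\Omega$, and let $T$ be an affine map. Then*

$$G(a)=\inf\Big\{\int f\,d\nu:\ \nu\text{ a probability on }\Omega,\ \int T\,d\nu=a\Big\}$$

*is convex and lower semicontinuous, and the infimum is attained when finite.*

Indeed, a bound on $\int f\,d\nu$ gives tightness and uniform integrability of $x$. When $T$ is the identity, we call $G$ the envelope of $f$. For affine $A$, the functions $G-A$ and $f-A$ then have the same minimum, and the minimizers of $G-A$ form the convex hull of those of $f-A$.

**Penalties.** *Let $f\ge0$ be continuous and superlinear on $\Omega$, with zero set $Z$. Let $F$ be closed, and let $g$ be affine and positive on $Z\cap F$. Then $g+Mf\ge0$ on $\Omega\cap F$ for all large $M$.*

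On the closed set $\Omega\cap F\cap\{g\le0\}$, the ratio $-g/f$ is continuous and vanishes at infinity, so it is bounded.

## B Proofs

### B.1 Proof of theorem 1: sufficiency

Proposition 2 implies proposition 1. We show here that 3 implies 2; this part is also valid for $n=1$. The idea of the next lemma, that hyperplane sections are governed by exposed edges, goes back to [2, 9].

**Lemma 1** *Suppose that there is no double well. Let $f$ be a superlinear test function, and let $\nu$ be a probability on $\Omega$ whose mean lies in a hyperplane $H_0$. Then $\inf_{\Omega\cap H_0}f\le\int f\,d\nu$.*

*Proof.* Write $H_0=\{h=0\}$ with $h$ affine. If $h$ does not change sign on $\Omega$, then $\nu$ is carried by $H_0$ and the claim is clear. Otherwise $H_0$ meets the interior of the convex hull of $\Omega$. Let $G$ be the envelope of $f$, and put

$$\Psi(v)=\min_{z\in H_0}\big(G(z)-v^Tz\big).$$

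This function is finite and concave. For almost every $v$ it is differentiable, and the minimizer $z_v$ is then unique.

Fix such a $v$. There is a Lagrange multiplier $\sigma$ such that $z_v$ minimizes $G(z)-v^Tz-\sigma h(z)$ over $\mathbf R^n$. Let $Z$ be the set of minimizers of the superlinear test function $f(x)-v^Tx-\sigma h(x)$. The convex hull of $Z$ meets $H_0$ exactly in $z_v$.

Suppose that $z_v\notin Z$. Then $Z$ misses $H_0$ and has points on both sides of it. Every segment joining two such points on opposite sides passes through $z_v$. Hence $Z$ lies in a line and is not convex, which gives a double well.

So $z_v\in Z$, and $\min_{\Omega\cap H_0}(f-v^Tx)=\Psi(v)$ for almost every $v$. Both sides are finite and concave in $v$, hence continuous. At $v=0$ we get $\min_{\Omega\cap H_0}f=\Psi(0)\le\int f\,d\nu$. ◇

**From VaR to CVaR.** Let $\mu$ be regular and $w\neq0$. Suppose that $H=\{-w^Tx\ge\gamma\}$ has worst-case probability at most $\epsilon$. By duality, some test function $f\ge\mathbf 1_H$ has $\langle f,\mu\rangle\le\epsilon$.

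Fix $\epsilon'\in(\epsilon,1)$. By adding a small multiple of a nonnegative superlinear test function, we may assume that $f\ge\mathbf 1_H$ is superlinear and $\langle f,\mu\rangle<\epsilon'$.

Let $P=\epsilon'P_1+(1-\epsilon')P_2$ belong to $\mathcal P$. Since $f\ge0$, we have $\int f\,dP_1<1$. If the mean of $P_1$ were in $H$, Lemma 1, applied to the hyperplane through that mean parallel to the boundary of $H$, would give $\int f\,dP_1\ge1$. So the expected loss under $P_1$ is less than $\gamma$.

The CVaR under $P$ at level $\epsilon'$ is thus at most $\gamma$. Letting $\epsilon'\downarrow\epsilon$ and taking the supremum over $P$ gives $C_\epsilon(w)\le\gamma$. Hence $C_\epsilon\le V_\epsilon$, and equality holds. ◇

### B.2 Proof of theorem 1: necessity

We fix $\epsilon\in(0,1)$ and a double well $f$, and construct an open set of data for which $V_\epsilon$ is not convex.

**Certificates.** A *certificate* consists of affine functions $h_1,h_2$, nonnegative test functions $f_1,f_2$, and a finitely supported distribution $Q$ on $\Omega$, such that

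$$f_i\ge1\ \text{ on }\Omega\cap\{h_i\ge0\},\qquad\mathbf E_Qf_i<\epsilon,\qquad Q\{h_1+h_2>0\}\ge\epsilon.\tag{3}$$

It is enough to find a certificate. To see this, first move a little more mass to a point where $h_1+h_2>0$. Then $Q\{h_1+h_2\ge\eta\}>\epsilon$ for some $\eta>0$. Next, move the moments of $Q$ slightly toward a regular point. We obtain regular data $\mu$ with

$$\langle f_i,\mu\rangle<\epsilon,\qquad\sup_{\mathcal P}P\{h_1+h_2\ge\eta\}>\epsilon .$$

By continuity, these inequalities persist near $\mu$. Write $h_i=-w_i^Tx-\gamma_i$. Then $V_\epsilon(w_i)\le\gamma_i$, while $V_\epsilon(w_1+w_2)\ge\gamma_1+\gamma_2+\eta$. As $V_\epsilon$ is positively homogeneous, it is not convex.

**Coordinates.** Subtracting a constant, we assume that $\min f=0$. The zero set $Z$ is a compact, nonconvex subset of a line. Choose an affine function $u$ that parametrizes this line, so that $Z$ contains points with $u=\pm1$ and none with $|u|<1$. Put

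$$u_-=\min_Zu,\qquad u_+=\max_Zu,\qquad D=u_+-u_-.$$

Since $n\ge2$ and $\Omega$ lies in no hyperplane, there is an affine function $y$ that vanishes on the line and is positive somewhere on $\Omega$.

**Lemma 2** *There are $\delta_0,\theta>0$ such that $u\ne0$ on $\{f\le\delta_0\}$ and the following holds. Let $A$ be affine with $A\le f$ on $\Omega$. Let $p,q\in\Omega$ satisfy $f(p),f(q)\le\delta_0$, $u(p)u(q)<0$ and $A(p)>A(q)$. If*

$$\max\{(f-A)(p),\ (f-A)(q)\}\le\theta\,\big(A(p)-A(q)\big),\tag{4}$$

*then a certificate exists.*

*Proof.* We treat the case $u(p)<0<u(q)$. The other case follows by changing the sign of $u$ and taking the smaller of the two values of $\delta_0$.

On $Z\cap\{u\ge-1/2\}$ we have $u\ge1$. By the penalty fact, there is $M>0$ such that

$$f_1=\frac{u-u_-+\epsilon/4+Mf}{1-u_-}$$

is nonnegative on $\Omega$ and at least one on $\Omega\cap\{u\ge-1/2\}$. Choose $\delta_0\le1/(2M)$ so small that $f\le\delta_0$ implies $u\ne0$ and $u_--1\le u\le u_++1$. Put $\theta=1/(8(D+2))$.

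Let $\nu$ be the distribution on $\{p,q\}$ whose mean $z$ has $u(z)=0$. Let $b\in Z$ have $u(b)=u_-$, and set $Q=\epsilon\nu+(1-\epsilon)\delta_b$. Then

$$\mathbf E_Qf_1\le\frac{-\epsilon u_-+\epsilon/4+\epsilon M\delta_0}{1-u_-}<\epsilon .$$

On the line through $p$ and $q$ we have $A=A(z)-su$, where

$$s=\frac{A(p)-A(q)}{u(q)-u(p)}\ge\frac{A(p)-A(q)}{D+2}>0 .$$

By (4), $0\le\int f\,d\nu\le A(z)+s/8$. Hence $t=A(z)+s/4$ is positive, and $f_2=f/t$ satisfies $\mathbf E_Qf_2<\epsilon$. Also $f_2\ge1$ on $\Omega\cap\{A\ge t\}$.

Take $h_1=s(u+1/2)$ and $h_2=A-t$. Their sum equals $s/4>0$ on the line through $p$ and $q$. This gives (3). ◇

We now distinguish three cases, according to the number

$$\tau=\inf\{f(x)/y(x):\ x\in\Omega,\ y(x)>0\}\in[0,\infty).$$

Note that $\tau y\le f$ on $\Omega$. By superlinearity, minimizing sequences are bounded.

**Case 1: $\tau>0$, and some minimizing sequence $x_j$ has $y(x_j)\to0$.** Then $f(x_j)\to0$. Take $A=\tau y$ and $p=x_j$, and take $q\in Z$ with $u(p)u(q)<0$. We have

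$$A(p)-A(q)=\tau y(x_j),\qquad(f-A)(p)=o(y(x_j)),\qquad(f-A)(q)=0.$$

Lemma 2 applies for large $j$.

**Case 2: $\tau>0$, and there is no such sequence.** Then there is $\kappa>0$ such that $f/y\ge\tau+\kappa$ whenever $0<y<\kappa$, and the infimum $\tau$ is attained. The test function $f'=f-\tau y$ is nonnegative and superlinear. Its zero set is $Z'=Z\cup Z''$, where $Z''$ is a nonempty compact subset of $\{y\ge\kappa\}$.

Let $p$ minimize $(u-u_-)/y$ over $Z''$, with minimum $\sigma$. Put

$$\xi=\frac{u-u_--\sigma y}{D},\qquad\zeta=\frac{y}{y(p)},\qquad\pi=\frac{\kappa}{2y(p)}\le\frac12 .$$

On $Z'$ we have $\xi\ge0$ and $\zeta\in\{0\}\cup[2\pi,\infty)$. Let $b,q\in Z$ have $u(b)=u_-$ and $u(q)=u_+$. The pair $(\xi,\zeta)$ equals $(0,0)$ at $b$, $(1,0)$ at $q$, and $(0,1)$ at $p$. Define

$$Q=\epsilon\pi\delta_p+\epsilon(1-\pi)\delta_q+(1-\epsilon)\delta_b,\qquad h_1=\xi-1+\frac\pi2,\qquad h_2=\zeta-\frac\pi4,$$

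$$f_1=\frac{\xi+\epsilon\pi/4+Mf'}{1-\pi/2},\qquad f_2=\frac{\zeta+\epsilon\pi/4+Mf'}{2\pi}.$$

On $Z'$, each $f_i$ is positive, and exceeds one where $h_i\ge0$. By the penalty fact, for large $M$ we have $f_i\ge0$ on $\Omega$ and $f_i\ge1$ on $\Omega\cap\{h_i\ge0\}$. Since $Q$ is carried by $Z'$,

$$\mathbf E_Qf_1=\epsilon\,\frac{1-3\pi/4}{1-\pi/2}<\epsilon,\qquad\mathbf E_Qf_2=\frac{5\epsilon}{8}.$$

Finally, $h_1+h_2=\pi/4$ at $p$ and at $q$. This is a certificate.

**Case 3: $\tau=0$.** Let $G$ be the function of Appendix A for $f$ and $T=(u,y)$, and put $g(t)=G(0,t)$. The domain of $G$ contains a triangle with vertices $(\pm1,0)$ and a point with $y>0$. So $(0,t)$ is interior to this domain for small $t>0$. Let $\nu_t$ attain $g(t)$. We have $g(0)=0$, and $g(t)>0$ for $t>0$, because $y$ vanishes on $Z$.

A minimizing sequence $x_j$ for $\tau$ has $f(x_j)\to0$, and hence $y(x_j)\to0$. Mix $x_j$ with a point of $Z$ so that the mean of $u$ is zero. This gives $t_j\to0^+$ with $g(t_j)/t_j\le f(x_j)/y(x_j)$. By convexity, $g(t)/t\to0$ as $t\downarrow0$.

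A subgradient of $G$ at $(0,t)$ gives an affine function

$$A_t=\alpha+\sigma u+\rho y\le f,\qquad\alpha+\rho t=g(t),\qquad\rho\in\partial g(t).$$

Evaluating at the zeros with $u=\pm1$ shows that $|\sigma|\le-\alpha\le\rho t$. Also $0<g(t)/t\le\rho\le g(2t)/t$. So all coefficients of $A_t$ tend to zero with $t$.

Let $Z_t=\{x\in\Omega:f(x)=A_t(x)\}$. By superlinearity, there is $t_0>0$ such that $f\le\delta_0$ on $Z_t$ for $0<t<t_0$. The measure $\nu_t$ is carried by $Z_t$ and gives $u$ mean zero. Therefore $Z_t$ contains points with each sign of $u$.

Suppose that $A_t$ is not constant on $Z_t$ for some $t<t_0$. Then it takes different values at two points of $Z_t$ with opposite signs of $u$. Lemma 2 applies, the left side of (4) being zero.

Otherwise, $f=A_t=g(t)$ on $Z_t$ for every $t\in(0,t_0)$. Fix such a $t$ at which $g$ is differentiable, and put $A=A_t$, so that $\rho=g'(t)>0$. As $t'\downarrow t$,

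$$\int(f-A)\,d\nu_{t'}=g(t')-g(t)-\rho(t'-t)=o(t'-t).$$

Hence there are points $p\in Z_{t'}$ with $(f-A)(p)=o(t'-t)$. Choose $q\in Z_t$ with $u(p)u(q)<0$. Then $(f-A)(q)=0$, and

$$A(p)-A(q)=g(t')-g(t)-o(t'-t)=\rho(t'-t)+o(t'-t).$$

Lemma 2 applies when $t'$ is close to $t$.

A certificate exists in all three cases. Since $\epsilon$ was arbitrary, proposition 1 implies proposition 3, and the last assertion of the theorem holds. ◇

### B.3 Proof of theorem 2

The condition is sufficient, since a convex function on a convex set has a convex set of minimizers.

Conversely, suppose that there is no double well. Let $f$ be a superlinear test function, extended by $+\infty$ outside $\Omega$. Let $A$ be affine, and let $p\neq q$ minimize $f-A$. Adding the squared distance to the line through $p$ and $q$ gives a superlinear test function. Its minimizers are those of $f-A$ on that line, and they must form a convex set. So the minimizers of $f-A$ form a convex set for every $A$.

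Let $G$ be the envelope of $f$. At an interior point of its domain, $G$ has a subgradient. That point then lies in the convex hull of the minimizers of some $f-A$, so it is itself a minimizer, and $f=G$ there. Approaching a boundary point of the domain along a segment from the interior, and using lower semicontinuity of $f$, gives $f\le G$ there too. Thus $f=G$, and both $f$ and $\Omega$ are convex. ◇

### B.4 Proof of theorem 3

In part 1, the test functions are all the quadratics. A quadratic that is superlinear on a half-space has a positive semidefinite Hessian. So the model is convex when $\Omega$ is a half-space or $\mathbf R^n$.

Conversely, suppose that the model is convex. By Theorem 2, $\Omega$ is convex, and so has nonempty interior. Let $R$ be its recession cone. Suppose that some unit vector $d$ lies outside $R\cup(-R)$. For large $M$, the quadratic

$$q(x)=M\big(\|x\|^2-(d^Tx)^2\big)-(d^Tx)^2$$

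is positive on the unit vectors of $R$. As $\|x\|\to\infty$ in $\Omega$, the limit points of $x/\|x\|$ lie in $R$, so $q$ is superlinear on $\Omega$. But $q$ is strictly concave in direction $d$, contrary to Theorem 2.

Hence $R\cup(-R)=\mathbf R^n$. A closed convex cone with this property is $\mathbf R^n$ or a half-space, and the same then holds for $\Omega=\Omega+R$.

In part 2, $\psi(x)-M\|x\|^2$ is a superlinear test function for every $M$. For large $M$ it violates midpoint convexity on the segment joining a fixed $x\neq0$ to $-x$. Theorem 2 applies. ◇

### B.5 Proof of theorem 4

Consider $x^TAx+2v^Tx$ on the unit ball, with $A$ in the span. If $A\succeq0$, the minimizers form a convex set. Otherwise, by the optimality conditions for the trust region problem [15], there is $\lambda\ge-\lambda_{\min}(A)>0$ such that the minimizers are

$$\{x:\ \|x\|=1,\ (A+\lambda I)x=-v\}.$$

This is either a point, or a sphere in an affine space whose dimension is the multiplicity of $\lambda_{\min}(A)$. It can be a nonconvex subset of a line only if that multiplicity is one. If the multiplicity is one, taking $v=0$ gives exactly two minimizers. Theorem 1 now yields the criterion.

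The pairs $(\mathbf Ex,\mathbf Exx^T)$ attainable on the ball are the pairs $(z,S)$ with $S\succeq zz^T$ and $\operatorname{Tr}S\le1$ (compare [18]). Necessity is clear, and so is sufficiency when $\|z\|=1$. For $\|z\|<1$, write $S-zz^T=\sum_i\lambda_ie_ie_i^T$ with $\lambda_i\ge0$ and unit vectors $e_i$. Consider the chord through $z$ in direction $e_i$. The distribution on its endpoints with mean $z$ has variance $1-\|z\|^2$. Mix these distributions with weights $\lambda_i/(1-\|z\|^2)$, and put the remaining mass at $z$. The result has moments $(z,S)$.

Substituting this description in (2) gives the semidefinite program. ◇

### B.6 Proof of theorem 5

The first assertion was proved in B.1. For the second, we reduce to two-point distributions, in the spirit of the known hardness of VaR optimization over scenarios [5].

**A well with exactly two zeros.** Let $f$ be a double well for $J_0$ blocks, with $\min f=0$ and with $u,u_\pm,D$ as in B.2. On $2J_0$ blocks, consider the superlinear test function

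$$F(x,x')=f(x)+f(x')+\Big(u(x')-\frac{u_++u_-}{2}-\frac D2u(x)\Big)^2 .$$

At a zero of $F$, both $x$ and $x'$ lie in $Z$, and $|u(x)|\le1$. So $F$ has exactly two zeros $p,q$.

The existence of such a test function is a first-order statement over the reals. By the Tarski–Seidenberg principle [7], we may take its coefficients and its zeros to be algebraic. Call a set of $2J_0$ blocks a *group*. Let $\ell$ be an affine function of a group, with algebraic coefficients, such that $\ell(p)=0$ and $\ell(q)=1$. There are constants $c,r\geq1$ such that

$$\operatorname{dist}(\cdot,\{p,q\})\le c\,(F^{1/r}+F).\tag{5}$$

This is Łojasiewicz's inequality [7] on the compact set $\{F\le1\}$, and follows from superlinearity outside it.

**A regular point.** The moment set of one block is semialgebraic, so its relative interior contains an algebraic point $\mu_0$. The points of a relative neighborhood of $\mu_0$ are realized by distributions in a fixed ball, of integer radius $R$ say. To see this, enclose $\mu_0$ in a simplex and realize each vertex with finitely many atoms. Therefore the data $\mu^0=(\mu_0,\dots,\mu_0,(JR^2+1)I)$ are regular for the $J$-block model.

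**The reduction.** For every constant $B$, it is NP-hard to distinguish set cover instances that have a cover of size $k$ from those in which every cover has size greater than $Bk$ [4]. Choose $B$ with $1-e^{-B\epsilon/(2L)}>\epsilon$.

Given an instance with $K\ge k$ sets, use $K$ groups. Write $F_j,\ell_j$ for the copies of $F,\ell$ on group $j$. Under a reference distribution $Q$, the groups are independent, and each equals $q$ with probability $\pi=\epsilon/(2Lk)$ and $p$ otherwise. We use the regular data

$$\mu=(1-\delta)\mu(Q)+\delta\mu^0,$$

where $\mu(Q)$ denotes the moments of $Q$ and $\delta>0$ is chosen below.

Let $s$ range over the polytope of vectors in $[0,1]^K$ with $\sum_js_j=k$ that give each element a total covering weight of at least one. Up to the constant $k\ell(0)$, the function $\sum_js_j\ell_j$ is the loss of a portfolio that depends linearly on $s$. These portfolios form $\mathcal W$. We omit the constant, and take $\gamma_1=1/(2K)$ and $\gamma_2=1/K$.

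Every $P\in\mathcal P$ has $\mathbf E_PF_j=O(\delta K)$ and $\mathbf E_P\ell_j=\pi+O(\delta)$. Let $\chi_j\in\{0,1\}$ indicate that group $j$ is nearer to $q$ than to $p$. Put $\eta=\epsilon/(8LK^2)$. By (5) and Jensen's inequality, a value of $\delta$ that is inverse polynomial in $K$ ensures that

$$\mathbf E_P|\ell_j-\chi_j|\le\eta,\qquad\mathbf E_P\chi_j\le\pi+2\eta\qquad\text{for all }P\in\mathcal P.$$

Suppose that there is a cover of size $k$, and let $s$ be its indicator. The union bound and Markov's inequality give

$$P\Big\{\sum_js_j\ell_j\ge\frac1{2K}\Big\}\le k(\pi+2\eta)+2Kk\eta\le\frac\epsilon L .$$

Hence $V_{\epsilon/L}\le\gamma_1$ at this portfolio.

Suppose instead that every cover has size greater than $Bk$. For any feasible $s$, the indices with $s_j\ge1/K$ form a cover. The set $\mathcal P$ contains a distribution $(1-\delta)Q+\delta Q^0$, with $Q^0$ consistent with $\mu^0$. Under it, the loss is at least $1/K$ with probability at least

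$$(1-\delta)\big(1-(1-\pi)^{Bk}\big)\ge(1-\delta)\big(1-e^{-B\epsilon/(2L)}\big).$$

This exceeds $\epsilon$ once $\delta$ is below a constant. Hence $V_\epsilon\ge\gamma_2$ on all of $\mathcal W$.

The construction takes polynomial time, and uses only rational numbers and finitely many fixed algebraic constants. ◇
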